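# Global convergence of model-based gradient-free optimisation when the objective function is merely measurable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based search minimises a function by gradient descent on a log-sum-exp Gaussian smoothing whose variance tends to zero. For irregular objectives, existing theory either shows only that the smoothed gradients become small or assumes a unique minimiser. We prove that the scheme is a global optimiser for every measurable objective bounded from below. With a random starting point and a slow schedule, the smoothed value never exceeds its initial value by more than a prescribed amount, with high probability. That initial value is a soft minimum of the objective over the whole space. For Lipschitz objectives with any number of minimisers, accuracy $\varepsilon$ is reached in $\tilde O(d)$ exact iterations at inverse temperature $\tilde O(d/\varepsilon)$. For bounded objectives the global guarantee extends to the self-normalised importance sampling implementation with noisy evaluations and growing sample sizes. For the empirical AUC risk, the exact iterates converge to an interior point of an optimal cell. The bound can fail for a deterministic starting point, and for a step size equal to the variance.

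## 1 Introduction

Consider the minimisation of a function $l$ on $\mathbb R^d$ that may be discontinuous, multimodal and accessible only through noisy evaluations. Let $\pi_{\theta,\gamma}$ be the density of $\mathcal N_d(\theta,\gamma I)$, and define

$$L_\gamma(\theta)=-\log\int e^{-l(x)}\pi_{\theta,\gamma}(x)\,dx,\qquad \tilde\pi_{\theta,\gamma}(x)=e^{L_\gamma(\theta)-l(x)}\pi_{\theta,\gamma}(x).\tag{1}$$

Model-based search moves the centre of the Gaussian towards the mean of the tilted density $\tilde\pi_{\theta,\gamma}$, and then reduces the variance. With step sizes $\beta_n$, variances $\gamma_n$ and $h_n=\beta_n/\gamma_n$, the recursion is

$$\theta_{n+1}=\theta_n-\beta_n\nabla L_{\gamma_n}(\theta_n)=(1-h_n)\theta_n+h_n\int x\,\tilde\pi_{\theta_n,\gamma_n}(x)\,dx,\qquad n\ge0.\tag{2}$$

Andrieu, Chopin, Fincato and Gerber (2024) studied the case $h_n=1$, and Andrieu et al. (2025) decoupled $\beta_n$ from $\gamma_n$. Their conclusions concern the vanishing of $\nabla L_{\gamma_n}(\theta_n)$ and leave open how good the value reached is. For the piecewise constant risk that motivates their work, $\nabla L_{\gamma_n}(\theta)\to0$ at every point off the discontinuities, including global maximisers.

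We answer this question with no regularity assumption. If $\theta_0$ is random and the schedule is slow, then with high probability

$$\sup_{n\ge0}L_{\gamma_n}(\theta_n)\le L_{\gamma_0}(\theta_0)+\varepsilon.\tag{3}$$

The right-hand side is a global quantity. When $l$ is replaced by $\lambda l$, the ratio $L_{\gamma_0}(\theta_0)/\lambda$ tends to the essential infimum of $l$ as $\lambda\to\infty$.

The obstacle to (3) is that reducing $\gamma$ can increase $L_\gamma$. Worst-case estimates of this increase add up to a multiple of $\log(\gamma_0/\gamma_n)$, which diverges. We use instead the equation

$$\partial_\gamma L_\gamma=\tfrac12\operatorname{tr}\nabla^2L_\gamma-\tfrac12\|\nabla L_\gamma\|^2.$$

The descent step compensates for the last term. The first term is harmful only where it is negative, and there the gradient step expands volume at a proportional rate. A randomly initialised iterate is unlikely to undergo much expansion, because the region it can reach has limited volume. The total loss is therefore small.

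Section 2.1 gives a non-asymptotic form of (3) and the resulting convergence theorem. Section 2.2 treats the Monte Carlo implementation and derives the global optimality statements. Section 2.3 discusses earlier work, Section 3 treats the AUC risk, and the proofs are in Section 5.

## 2 Main results and discussion

### 2.1 A global bound for the exact recursion

Unless stated otherwise, $\theta_0\sim\mathcal N_d(\mu,\gamma_0I)$ for some $\mu\in\mathbb R^d$. Put

$$\eta_n=\frac{\gamma_n}{\gamma_{n+1}}-1,\qquad \tau_n=\frac{\eta_n}{2h_n}.$$

Thus $\tau_n$ compares the speed of cooling with the speed of descent.

**A1.** The function $l:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is Borel measurable, and $l_*=\operatorname{ess\,inf}l$ is finite.

**S1.** For all $n\ge0$, we have $0<h_n\le1/2$ and $0<\tau_{n+1}\le\tau_n\le1/8$.

Assumption A1 allows unbounded jumps, arbitrary growth and hard constraints.

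**Theorem 1.** *Assume A1 and S1, and let $(\theta_n)$ be defined by (2). Let $\delta\in(0,1)$, $K=L_{\gamma_0}(\theta_0)-l_*+d$ and*

$$\Delta_n=\tau_0\log\frac1\delta+\sum_{k<n}\Big(\frac{3d\,\tau_k}{k+1}+9K^2\eta_kh_k\Big).$$

*With probability at least $1-\delta$, for every $n$ such that $\Delta_n\le d/2$,*

$$L_{\gamma_n}(\theta_n)+\frac18\sum_{k<n}\beta_k\|\nabla L_{\gamma_k}(\theta_k)\|^2\le L_{\gamma_0}(\theta_0)+\Delta_n.\tag{4}$$

**Remark 1.** By (1), the set $\{l>L_\gamma(\theta)+t\}$ has $\tilde\pi_{\theta,\gamma}$-probability at most $e^{-t}$. Hence (4) shows that the localised density $\tilde\pi_{\theta_n,\gamma_n}$ inherits, up to $\Delta_n$, this guarantee for the initial and possibly multimodal density $\tilde\pi_{\theta_0,\gamma_0}$.

For asymptotic statements we use the power laws of Andrieu et al. (2025), started at time $T$.

**S2.** For fixed $\gamma_0>0$ and $0<\kappa<\iota\le1$, and an integer $T\ge1$, we have $\gamma_n=\gamma_0T^\kappa(n+T)^{-\kappa}$ and $\beta_n=\gamma_0T^\kappa(n+T)^{-\iota}$.

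The algorithm does not see null sets, so we measure the quality of a point by

$$\underline l(\theta)=\lim_{r\downarrow0}\ \operatorname*{ess\,inf}_{\|x-\theta\|<r}l(x).$$

If $l$ is lower semi-continuous then $l\le\underline l$.

**Theorem 2.** *Assume A1 and S2, let $(\theta_n)$ be defined by (2), and let $\varepsilon>0$. With probability tending to one as $T\to\infty$:*

1. *the bound (3) holds, and $L_{\gamma_n}(\theta_n)$ converges to a finite limit $L_\infty$;*
2. *$\sum_n\beta_n\|\nabla L_{\gamma_n}(\theta_n)\|^2<\infty$;*
3. *every accumulation point $\theta$ of $(\theta_n)$ satisfies $\underline l(\theta)\le L_\infty$, and is the limit of a subsequence along which $\nabla L_{\gamma_n}(\theta_n)\to0$.*

The last property is stationarity in the sense of Ermoliev, Norkin and Wets (1995), for the smoothing (1). If $l(x)\to\infty$ as $\|x\|\to\infty$, the same holds for $L_\gamma$, uniformly in $\gamma\le\gamma_0$. In that case (3) forces the iterates to be bounded.

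The next result shows that neither the random start nor the decoupling of $\beta_n$ from $\gamma_n$ can be dropped.

**Proposition 1.** *Let $d=1$, $\gamma_0=1$, and let $a>0$ be smaller than a suitable absolute constant. Let $l(x)=0$ if $a/2\le|x|\le a$, and $l(x)=H:=a^{-1/4}/6$ otherwise. If $|\theta_0|\le1$ then $L_{\gamma_0}(\theta_0)\le\log(1/a)+3$. Nevertheless, $l(\theta_n)=H$ and $L_{\gamma_n}(\theta_n)\ge H-1$ whenever $\gamma_n\le a^4$, in each of the following cases:*

1. *$\theta_0=0$, with any schedule;*
2. *$|\theta_0|\le1$ and $\beta_n=\gamma_n=(1+\eta)^{-n}$, with any $\eta\in(0,1]$.*

In case 2 the loss is exponential in $K$, however small $\eta$ is. With the same variances, a small constant $h_n=h$ and $\eta$ small relative to $h$, Theorem 1 makes the loss arbitrarily small up to the first time at which $\gamma_n\le a^4$.

### 2.2 Monte Carlo implementation and application to global optimisation

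Suppose now that $l(x)=\mathbb E[\ell(x,U)]$ and that only $\ell$ can be evaluated. At iteration $n$, draw $X_n^1,\dots,X_n^{N_n}$ independently from $\pi_{\theta_n,\gamma_n}$. Draw also a batch $U_n^1,\dots,U_n^{M_n}$ of fresh independent copies of $U$. The self-normalised importance sampling version of (2) is

$$\theta_{n+1}=(1-h_n)\theta_n+h_n\frac{\sum_ie^{-\hat l_n(X_n^i)}X_n^i}{\sum_ie^{-\hat l_n(X_n^i)}},\qquad \hat l_n(x)=\frac1{M_n}\sum_j\ell(x,U_n^j).\tag{5}$$

This update is biased, and its analysis was left open by Andrieu et al. (2025).

**A2.** The function $\ell$ is jointly measurable and bounded. The sample sizes are deterministic and satisfy $M_n\ge N_n=\lceil(n+T)^\nu\rceil$ for some $\nu\in(1-\iota+\kappa,1)$.

**Theorem 3.** *Under A2 and S2, the conclusions of Theorem 2 hold for recursion (5), with $L_\gamma$ defined from $l$ by (1).*

**Remark 2.** With a fixed batch, the function being descended is different, and its minimisers can be wrong. Take $d=1$, $l$ bounded and continuous, $U$ uniform on $\{-1,1\}$ and $\ell(x,u)=l(x)+u\operatorname{sign}(x)$. Writing $\Phi$ for the standard normal distribution function, as $\gamma\to0$ we have

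$$-\mathbb E\log\int e^{-\ell(y,U)}\pi_{\sqrt\gamma x,\gamma}(y)\,dy\ \to\ l(0)-\tfrac12\log\big(1+4\Phi(x)\Phi(-x)\sinh^21\big).$$

The noise thus creates a well of fixed depth at the origin, whatever $l$ is.

We now run the algorithms on $\lambda l$, or $\lambda\ell$, for a fixed inverse temperature $\lambda>0$.

**Corollary 1.** *Consider the setting of Theorem 2 or of Theorem 3, and let $\varepsilon,\delta\in(0,1)$. Choose $p>0$ such that, with probability at least $1-\delta$, the set $\{l\le l_*+\varepsilon\}$ has $\pi_{\theta_0,\gamma_0}$-mass at least $p$. Let $\lambda\ge(1+\log(1/p))/\varepsilon$. For $T$ large enough, with probability at least $1-2\delta$, every accumulation point $\theta$ satisfies*

$$\underline l(\theta)\le l_*+2\varepsilon.$$

Such a $p$ always exists. The temperature depends only on the mass of the near-optimal set, and not on its shape or its number of components. For Lipschitz objectives, Theorem 1 also bounds the number of iterations.

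**Corollary 2.** *Let $l$ be $G$-Lipschitz, with at least one global minimiser within distance $D$ of $\mu$. For $\varepsilon\in(0,GD]$ and $\delta\in(0,1)$ put*

$$A=d\log\frac{4GD}\varepsilon+4d+4\log\frac1\delta,\qquad \Lambda=\log\frac{32AG^2D^2}{d\varepsilon^2}.$$

*Let $n\ge1$ satisfy $n\ge3456\,d^{-1}A^2\Lambda^2\log(en/\delta)$. Run (2) on $\lambda l$ with*

$$\lambda=\frac{4A}\varepsilon,\qquad\gamma_0=\frac{D^2}d,\qquad h_k=\frac d{288A^2\Lambda},\qquad\eta_k=\frac{2\Lambda}n.$$

*Then $l(\theta_n)\le\min l+\varepsilon$ with probability at least $1-2\delta$.*

The number of iterations is $d$ times a polylogarithmic factor. Each iteration is an exact integration, so this is not a bound on the number of evaluations of $l$. That number is exponential in $d$ in the worst case, for any method.

### 2.3 Links to the literature

For irregular objectives, Andrieu et al. (2024, 2025) obtain stationarity results under conditions that bound the jumps and the growth of $l$. Miasojedow and Zakrzewski (2026) treat Borel objectives under boundedness assumptions, using a compactly supported mollifier and unbiased gradient estimates, and find one stationary accumulation point. The descent estimates of the last two papers contain the divergent logarithm described in the introduction. None of these stationarity results bounds the value reached on a general objective.

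Existing global results for this family of methods rest on a distinguished minimiser. With $h_n=1$ and constant $\gamma_n$, recursion (2) is known as consensus hopping, or mean-field model predictive path integral control. Fiedler and Borghi (2026), building on Fornasier et al. (2026), prove that at low temperature it contracts towards a unique, well separated minimiser, and they give finite-sample bounds. Under that hypothesis they need fewer iterations than Corollary 2. Their temperature depends on the separation, and they exclude multiple minimisers because the update averages them. Xu (2025) anneals the variance for a Lipschitz objective with a unique optimum. Yi et al. (2026) study the smoothed landscape around the optimum and anneal variance and temperature together. Theorem 1 shows that a damped, annealed update overcomes the averaging problem for every measurable objective.

Annealing the variance in (1) has been proposed as a global method under the names annealed mean shift (Shen et al., 2007) and probabilistic Gaussian homotopy (Gal et al., 2026). That smoothing cannot deepen a local minimum is a principle of scale-space theory (Lindeberg, 1994). Mobahi and Fisher (2015) use the heat equation to bound the end value of a Gaussian continuation along a regular path of minimisers. The iterates of (2) need not follow such a path, and can spend long periods near saddle points and maxima.

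Several of our tools come from other areas. The case $\tau_n=1$ discretises the probability flow of Song et al. (2021), and Li et al. (2024) analyse it by comparing density ratios with Jacobian determinants. Faster drifts are used for tempered or high-density sampling by Skreta et al. (2025) and Karczewski et al. (2025). The nearly linear dependence on $d$ in Corollary 2 parallels the bound of Benton et al. (2024) for a stochastic sampler. Lemma 2 adapts the EM interpretation of mean shift (Carreira-Perpiñán, 2007). Lemma 5 is a time-reversal identity, of the kind used in integral fluctuation theorems (Seifert, 2005) and sequential Monte Carlo samplers (Del Moral et al., 2006).

## 3 Example: exact minimisation of the AUC risk

### 3.1 Set-up

Given data $(z_i,y_i)\in\mathbb R^d\times\{-1,1\}$, $1\le i\le n_{\rm data}$, the empirical AUC risk of the linear score $z\mapsto\theta^\top z$ is

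$$l(\theta)=\frac1{n_{\rm data}(n_{\rm data}-1)}\sum_{i:\,y_i=1}\ \sum_{j:\,y_j=-1}\mathbf 1\{\theta^\top(z_i-z_j)<0\}.\tag{6}$$

This is the example of Andrieu et al. (2025). Like the 0–1 risk of a linear classifier, it satisfies the following assumption.

**A3.** There is a finite family $\mathcal H$ of affine hyperplanes such that $l$ is finite and constant on each connected component of $\mathbb R^d\setminus\bigcup\mathcal H$. These open components are called cells.

Formula (6) counts ties as correct, so its values on the hyperplanes can be artificially low. In particular $l(0)=0$. The meaningful target is $l_*$, the smallest value on a cell, and a useful limit must avoid the hyperplanes.

### 3.2 Convergence to an optimal cell

**Theorem 4.** *Assume A3 and S2, with $\iota-\kappa>1/2$, and let $(\theta_n)$ be defined by (2). With probability tending to one as $T\to\infty$, the sequence $(\theta_n)$ converges to a point of a cell.*

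In Corollary 1, take $2\varepsilon$ smaller than the gap between the two lowest cell values. For (6) it suffices that $2\varepsilon\le n_{\rm data}^{-2}$. For the corresponding $\lambda$ and large $T$, with probability at least $1-3\delta$ the iterates converge and

$$l(\theta_n)=l_*\quad\text{for all large }n.$$

The data need not be in general position, and no reparametrisation is needed to exclude $\theta=0$. For the Monte Carlo recursion (5), Corollary 1 places every accumulation point in the closure of an optimal cell.

## 4 Conclusion and future work

Model-based search carries only one Gaussian from an iteration to the next. We have shown that it nevertheless retains the global information in its first tilted density, whatever the regularity of the objective.

Several questions remain. Theorem 3 needs growing sample sizes, and its constants are exponential in the range of $\lambda\ell$. It does not cover the adaptive choice of $\lambda$ used in the experiments of Andrieu et al. (2025). Proposition 1 does not settle the case $\beta_n=\gamma_n$ with power-law variances. Finally, we have proved convergence of the iterates themselves only under A3.

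## 5 Proofs

For $X\sim\tilde\pi_{\theta,\gamma}$, let $m(\theta,\gamma)$ and $C(\theta,\gamma)$ be the mean and covariance matrix of $Z=(X-\theta)/\sqrt\gamma$. We write $L_n$, $m_n$, $C_n$ for the values of $L$, $m$, $C$ at $(\theta_n,\gamma_n)$, and $\rho=\pi_{\mu,\gamma_0}$ for the density of $\theta_0$. For both recursions, define $v_n$ and $\mathcal E_n$ by

$$\theta_{n+1}=\theta_n+h_n\sqrt{\gamma_n}\,v_n,\qquad \mathcal E_n=h_n\|v_n\|^2=\|\theta_{n+1}-\theta_n\|^2/\beta_n.$$

For recursion (2) we have $v_n=m_n$.

### 5.1 Proof of Theorem 1

#### 5.1.1 Moments of the tilted density

**Lemma 1.** *Under A1 the function $L_\gamma$ is smooth, $L_\gamma\ge l_*$, and*

$$\nabla L_\gamma=-\frac m{\sqrt\gamma},\qquad\nabla^2L_\gamma=\frac{I-C}\gamma,\qquad\operatorname{tr}C+\|m\|^2\le4(L_\gamma-l_*)+2d\log2.$$

*Proof.* The function $e^{-l}$ is essentially bounded by $e^{-l_*}$ and is not almost everywhere zero. This gives $l_*\le L_\gamma<\infty$ and justifies differentiation under the integral sign, which yields the two identities. Since $\tilde\pi_{\theta,\gamma}\le e^{L_\gamma(\theta)-l_*}\pi_{\theta,\gamma}$ almost everywhere, Jensen's inequality gives

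$$\tfrac14\mathbb E\|Z\|^2\le\log\mathbb Ee^{\|Z\|^2/4}\le L_\gamma(\theta)-l_*+\tfrac d2\log2.\qquad\square$$

#### 5.1.2 A descent lemma

The next bound keeps the sign of $\operatorname{tr}C_n-d$.

**Lemma 2.** *Under A1 and S1,*

$$L_{n+1}\le L_n+\frac{\eta_n}2(\operatorname{tr}C_n-d)-\frac{\mathcal E_n}4+h_n\|v_n-m_n\|^2+\frac{d\eta_n^2}4.$$

*Proof.* Drop the index $n$ from $\eta,h,m,C,v$, and let $X\sim\tilde\pi_{\theta_n,\gamma_n}$. By (1) and Jensen's inequality,

$$\begin{aligned}L_{n+1}-L_n&=-\log\mathbb E\frac{\pi_{\theta_{n+1},\gamma_{n+1}}(X)}{\pi_{\theta_n,\gamma_n}(X)}\le\mathbb E\Big[\frac{1+\eta}2\|Z-hv\|^2-\frac12\|Z\|^2\Big]-\frac d2\log(1+\eta)\\&=\frac\eta2\operatorname{tr}C-\frac d2\log(1+\eta)+\frac12\Big((1+\eta)\|m-hv\|^2-\|m\|^2\Big),\end{aligned}$$

where the expectations are over $X$ only. We have $\log(1+\eta)\ge\eta-\eta^2/2$ and

$$\|m-hv\|^2=(1-h)\|m\|^2+h\|m-v\|^2-h(1-h)\|v\|^2.$$

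Under S1, $\eta\le h\le1/2$. Hence $(1+\eta)(1-h)\in[1/2,1]$ and $1+\eta\le2$, and the result follows. $\square$

#### 5.1.3 A volume bound

Given random variables $(s_n)$, put $S_n=\sum_{k<n}s_k$. We say that they satisfy the *volume identity* if, for all $n$ and all Borel $q\ge0$,

$$\mathbb E\Big[e^{S_n}\frac{q(\theta_n)}{\rho(\theta_0)}\Big]=\int q(x)\,dx.\tag{7}$$

For $\delta\in(0,1)$ define

$$R_n=\log\frac1\delta+3d\log(n+1)+\frac12\sum_{k<n}\mathcal E_k-S_n,\qquad V_n=L_n+\tau_nR_n.$$

**Lemma 3.** *Assume A1, S1 and (7).*

1. *The event $\Omega_\delta=\{R_n\ge0\text{ for all }n\}$ has probability at least $1-\delta$.*
2. *If, for some $n$ and some real $r_n$,*

$$L_{n+1}\le L_n+\tau_ns_n-\tfrac3{16}\mathcal E_n+r_n,\tag{8}$$

*then*

$$V_{n+1}\le V_n-\frac{\mathcal E_n}8-(\tau_n-\tau_{n+1})R_{n+1}+\frac{3d\,\tau_n}{n+1}+r_n.\tag{9}$$

*Proof.* Let $b_n=\gamma_0+\sum_{k<n}\beta_k$, so that $b_n\le(n+1)\gamma_0$. By the Cauchy–Schwarz inequality,

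$$\frac{\|\theta_n-\mu\|^2}{b_n}\le\frac{\|\theta_0-\mu\|^2}{\gamma_0}+\sum_{k<n}\mathcal E_k.$$

For $q=\pi_{\mu,b_n}$ this gives $q(\theta_n)/\rho(\theta_0)\ge(n+1)^{-d/2}\exp(-\frac12\sum_{k<n}\mathcal E_k)$. By Markov's inequality and (7),

$$\mathbb P(R_n<0)\le\mathbb Ee^{-R_n}\le\delta(n+1)^{-5d/2}.$$

Since $R_0>0$, summing over $n\ge1$ proves the first part.

For the second part, note that $R_{n+1}\le R_n+3d/(n+1)+\mathcal E_n/2-s_n$. Multiply this by $\tau_n\le1/8$ and add it to (8). $\square$

#### 5.1.4 Completion of the proof

By Lemma 1, the map $\theta\mapsto\theta-\beta_n\nabla L_{\gamma_n}(\theta)$ has the symmetric Jacobian matrix $(1-h_n)I+h_nC(\theta,\gamma_n)\succeq I/2$. It is therefore a diffeomorphism of $\mathbb R^d$. By the change of variables formula, (7) holds for recursion (2) with

$$s_n=\log\det\big(I+h_n(C_n-I)\big).$$

As $\log(1+x)\ge x-x^2$ for $x\ge-1/2$,

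$$s_n\ge h_n(\operatorname{tr}C_n-d)-h_n^2\operatorname{tr}\big((C_n-I)^2\big).\tag{10}$$

Suppose that $L_n\le L_0+d/2$. Lemma 1 gives $\operatorname{tr}C_n\le4K-d/2$. Since $K\ge d$, it follows that

$$\operatorname{tr}\big((C_n-I)^2\big)\le(\operatorname{tr}C_n)^2+d\le16K^2.$$

Multiplying (10) by $\tau_n$ gives $\frac{\eta_n}2(\operatorname{tr}C_n-d)\le\tau_ns_n+8K^2\eta_nh_n$. Also $d\eta_n^2/4\le K^2\eta_nh_n$. Lemma 2 then shows that

$$L_n\le L_0+d/2\quad\Longrightarrow\quad\text{(8) holds with }r_n=9K^2\eta_nh_n.\tag{11}$$

We now work on $\Omega_\delta$, where $L_n\le V_n$ for all $n$, and argue by induction. Suppose that $\Delta_n\le d/2$ and that (4) holds at all times $k<n$. Then $L_k\le L_0+d/2$ for $k<n$, so (11) and (9) apply at these times. Summing, and using $V_0=L_0+\tau_0\log(1/\delta)$, we obtain

$$L_n+\frac18\sum_{k<n}\mathcal E_k\le L_0+\Delta_n.$$

This is (4), because $\mathcal E_k=\beta_k\|\nabla L_{\gamma_k}(\theta_k)\|^2$. $\square$

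### 5.2 Proof of Theorems 2–3

Let $\omega=\iota-\kappa\in(0,1)$. Under S2 we have $h_n=(n+T)^{-\omega}$, $\eta_n\le\kappa/(n+T)$ and $\tau_n=f(n+T)$, where

$$f(x)=\tfrac12x^\omega\big((1+1/x)^\kappa-1\big).$$

As $x\to\infty$, $f(x)\sim\frac\kappa2x^{\omega-1}$ and $-f'(x)/f(x)\sim(1-\omega)/x$. Hence S1 holds for large $T$, which we assume from now on, and

$$\frac{\tau_n-\tau_{n+1}}{\tau_{n+1}}\sim\frac{1-\omega}n\quad\text{as }n\to\infty.\tag{12}$$

We take $\delta=1/T$ in Lemma 3. Then

$$a_T:=\tau_0\log T+\sum_{n\ge0}\frac{3d\,\tau_n}{n+1}=O(T^{\omega-1}\log T),\qquad\sum_{n\ge0}\eta_nh_n=O(T^{-\omega}).\tag{13}$$

#### 5.2.1 From the Lyapunov inequality to convergence

**Lemma 4.** *Assume A1, S2 and (7). Consider a sample path in $\Omega_{1/T}$ on which (8) holds for all $n$, the series $\sum r_n$ converges, and $\sum h_n\|v_n-m_n\|^2<\infty$. On this path $L_n$ converges, points 2 and 3 of Theorem 2 hold, and*

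$$\sup_nL_n\le L_0+a_T+\sup_n\sum_{k<n}r_k.$$

*Proof.* The displayed bound follows by summing (9). Also by (9), the sequence $V_n-\sum_{k<n}\big(r_k+3d\tau_k/(k+1)\big)$ is non-increasing, and it is bounded below. So $V_n$ converges, $\sum\mathcal E_n<\infty$ and $\sum(\tau_n-\tau_{n+1})R_{n+1}<\infty$. Point 2 follows from

$$\beta_n\|\nabla L_{\gamma_n}(\theta_n)\|^2=h_n\|m_n\|^2\le2\mathcal E_n+2h_n\|v_n-m_n\|^2.$$

*Convergence of the values.* Let $y_n=V_n-L_n=\tau_nR_n\ge0$. By (12), $\sum y_n/n<\infty$. For each $a>0$, the minimum of $y_k$ over $n\le k\le(1+a)n$ therefore tends to zero.

The sequence $(L_n)$ is bounded, and so is $(\operatorname{tr}C_n)$ by Lemma 1. Lemma 2 gives $L_{n+1}\le L_n+c/n+h_n\|v_n-m_n\|^2$ for some finite $c$. Since $V_n$ converges, it follows that $y_k\ge y_n-ca-o(1)$, uniformly over $n\le k\le(1+a)n$. Thus $\limsup y_n\le ca$ for every $a>0$. Hence $y_n\to0$ and $L_n$ converges.

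*Value at accumulation points.* Let $\theta_{n_j}\to\theta$, and let $B$ be a ball centred at $\theta$. The $\pi_{\theta_{n_j},\gamma_{n_j}}$-mass of $B$ tends to one, so

$$e^{-L_{n_j}}\le e^{-\operatorname{ess\,inf}_Bl}+o(1).$$

Letting $j\to\infty$ and then shrinking $B$ gives $\underline l(\theta)\le L_\infty$.

*Stationarity.* Suppose that no subsequence converges to the accumulation point $\theta$ with vanishing gradients. Then there is $r>0$ such that $\|\nabla L_{\gamma_n}(\theta_n)\|\ge r$ for all large $n$ in the set $J=\{n:\|\theta_n-\theta\|\le r\}$. Point 2 gives $\sum_{n\in J}\beta_n<\infty$, and therefore

$$\sum_{n\in J}\|\theta_{n+1}-\theta_n\|=\sum_{n\in J}\sqrt{\beta_n\mathcal E_n}<\infty.$$

After a sufficiently late visit within distance $r/2$ of $\theta$, the iterates can no longer leave the ball of radius $r$. So $J$ contains all large $n$, which contradicts $\sum\beta_n=\infty$. $\square$

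#### 5.2.2 The exact recursion

The law of $K$ does not depend on $T$, and $K$ is finite. By (13), $\sup_n\Delta_n\to0$ in probability as $T\to\infty$. On the event $\Omega_{1/T}\cap\{\sup_n\Delta_n\le\min(\varepsilon,d/2)\}$, the bound (4) holds for all $n$. This gives (3) and, by (11), the hypotheses of Lemma 4. Theorem 2 follows. $\square$

#### 5.2.3 The Monte Carlo recursion

Put $Z_n^i=(X_n^i-\theta_n)/\sqrt{\gamma_n}$ and $Y_n=\sum_iZ_n^i$. For fixed $(Z_n^i)$, the update (5) may be discontinuous in $\theta_n$. For fixed $(X_n^i)$ it is affine in $\theta_n$, and this provides a substitute for the Jacobian.

**Lemma 5.** *Recursion (5) satisfies (7) with*

$$s_n=d\log(1-h_n)+h_n\langle v_n,Y_n\rangle-\tfrac12N_nh_n^2\|v_n\|^2.$$

*Proof.* Expanding the Gaussian densities shows that

$$e^{s_k}=(1-h_k)^d\prod_i\frac{\pi_{\theta_{k+1},\gamma_k}(X_k^i)}{\pi_{\theta_k,\gamma_k}(X_k^i)}.$$

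Condition on all the batches, and write $X_k=(X_k^i)_i$. Then $\theta_{k+1}=(1-h_k)\theta_k+h_kg_k(X_k)$ for a measurable function $g_k$. The joint density of $(\theta_0,X_0,\dots,X_{n-1})$ is $\rho(\theta_0)\prod_{k,i}\pi_{\theta_k,\gamma_k}(x_k^i)$.

For fixed $x_0,\dots,x_{n-1}$, the map $\theta_0\mapsto\theta_n$ is affine with determinant $\prod_{k<n}(1-h_k)^d$. After this change of variables, the left-hand side of (7) equals

$$\int q(\theta_n)\prod_{k<n}\prod_i\pi_{\theta_{k+1},\gamma_k}(x_k^i)\ dx_0\cdots dx_{n-1}\,d\theta_n.$$

Solving the recursion backwards shows that $\theta_{k+1}$ is now a function of $\theta_n,x_{k+1},\dots,x_{n-1}$ only. Integrate over $x_0$, then over $x_1$, and so on. Each of these integrals equals one, which leaves $\int q$. $\square$

Let $\mathcal F_n$ be generated by $\theta_0$ and the variables drawn before iteration $n$. Put $\zeta_n=\operatorname{tr}C_n-\langle v_n,Y_n\rangle$.

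**Lemma 6.** *Under A2 there is a constant $c$, depending only on $d$ and $\sup|\ell|$, such that*

$$\mathbb E\big[\|v_n-m_n\|^2\mid\mathcal F_n\big]\le\frac c{N_n},\qquad\big|\mathbb E[\zeta_n\mid\mathcal F_n]\big|\le\frac c{\sqrt{N_n}},\qquad\mathbb E[\zeta_n^2\mid\mathcal F_n]\le cN_n.$$

*Proof.* Drop the index $n$, and first condition on both $\mathcal F_n$ and the current batch. Let $m',C'$ be defined as $m,C$, with $\hat l$ in place of $l$. They are bounded by Lemma 1. The weights $w_i=e^{-\hat l(X^i)}$ are bounded above and away from zero. We have

$$v=m'+\frac{\Xi}{\bar w},\qquad\Xi=\frac1N\sum_iw_i(Z^i-m'),\qquad\bar w=\frac1N\sum_iw_i.$$

Each of $\Xi$, $\bar w-\mathbb Ew_1$ and $Y/N$ is an average of independent centred variables with bounded fourth moments. Their $L^4$ norms are therefore at most $cN^{-1/2}$. This gives $\mathbb E\|v-m'\|^2\le c/N$ and $\mathbb E\langle v,Y\rangle^2\le cN$.

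Next, $\mathbb EY=0$ and

$$\mathbb E\langle\Xi,Y\rangle=\mathbb E\big[w_1\langle Z^1-m',Z^1\rangle\big]=\mathbb E[w_1]\operatorname{tr}C'.$$

By Hölder's inequality,

$$\big|\mathbb E\langle v,Y\rangle-\operatorname{tr}C'\big|=\Big|\mathbb E\Big[\langle\Xi,Y\rangle\Big(\frac1{\bar w}-\frac1{\mathbb Ew_1}\Big)\Big]\Big|\le cN^{-1/2}.$$

It remains to average over the batch. Since $|e^{-\hat l}-e^{-l}|\le c|\hat l-l|$, the Cauchy–Schwarz inequality gives

$$\|m'-m\|^2+|\operatorname{tr}C'-\operatorname{tr}C|^2\le c\int(\hat l-l)^2\,\pi_{\theta_n,\gamma_n}.$$

Given $\mathcal F_n$, the right-hand side has expectation at most $c/M\le c/N$. The three bounds follow. $\square$

We can now prove Theorem 3. Since $\log(1-h)\ge-h-h^2$ for $0\le h\le1/2$, the variables of Lemma 5 satisfy

$$\frac{\eta_n}2(\operatorname{tr}C_n-d)\le\tau_ns_n+\frac{\eta_n\zeta_n}2+\frac{d\eta_nh_n}2+\frac{\eta_nN_n}4\mathcal E_n.$$

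As $\nu<1$, we have $\eta_nN_n\le1/4$ for all $n$ when $T$ is large. Lemma 2 then gives (8) for all $n$, with

$$r_n=h_n\|v_n-m_n\|^2+\tfrac12\eta_n\zeta_n+d\eta_nh_n.$$

Split $\zeta_n$ into its conditional mean and a martingale difference, and recall that $\omega+\nu>1$. By Lemma 6, the series $\sum h_n\|v_n-m_n\|^2$ and $\sum r_n$ converge almost surely. With Doob's inequality we also get

$$\mathbb E\sup_n\Big|\sum_{k<n}r_k\Big|=O\big(T^{1-\omega-\nu}+T^{-\nu/2}+T^{(\nu-1)/2}+T^{-\omega}\big).$$

This tends to zero, so Theorem 3 follows from Lemmas 3–5 and (13). $\square$

### 5.3 Proof of Corollaries 1–2

In this subsection $L_\gamma$ and $K$ are defined from $\lambda l$.

For Corollary 1, with probability at least $1-\delta$ we have

$$L_0\le\lambda(l_*+\varepsilon)+\log(1/p)\le\lambda(l_*+2\varepsilon)-1.$$

It remains to apply Theorem 2 or Theorem 3 with tolerance $1$ in (3). $\square$

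For Corollary 2, let $x_*$ be a minimiser within distance $D$ of $\mu$. Put $r=\varepsilon/(4G)\le D$ and $\xi=(\theta_0-\mu)/\sqrt{\gamma_0}$. Jensen's inequality with respect to $\sigma=\pi_{x_*,r^2/d}$ gives

$$L_0-\lambda l_*\le\lambda\int(l-l_*)\,\sigma+\mathrm{KL}(\sigma,\pi_{\theta_0,\gamma_0})\le\lambda Gr+d\log\frac Dr+d+\|\xi\|^2.$$

Since $\mathbb Ee^{\|\xi\|^2/4}=2^{d/2}$, we have $\|\xi\|^2\le2d+4\log(1/\delta)$ with probability at least $1-\delta$. As $\lambda Gr=A$, on this event $K\le2A$.

The schedule has constant $\tau_k=288A^2\Lambda^2/(nd)\le1/(12\log(en/\delta))$, and S1 holds. When $K\le2A$,

$$\Delta_n\le3d\tau_0\log(en/\delta)+72A^2\Lambda h_0\le d/2.$$

By Theorem 1 and Lemma 1, with probability at least $1-2\delta$ we have $L_n-\lambda l_*\le2A$ and $\operatorname{tr}C_n+\|m_n\|^2\le8A$. Also $\gamma_n\le\gamma_0e^{-\Lambda}=\varepsilon^2/(32AG^2)$.

Finally, $L_n-\lambda\int l\,\tilde\pi_{\theta_n,\gamma_n}=\mathrm{KL}(\tilde\pi_{\theta_n,\gamma_n},\pi_{\theta_n,\gamma_n})\ge0$. The Lipschitz property therefore gives

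$$l(\theta_n)-l_*\le\frac{2A}\lambda+G\sqrt{8A\gamma_n}\le\varepsilon.\qquad\square$$

### 5.4 Proof of Proposition 1

Let $F=\{x:a/2\le|x|\le a\}$. For small $a$ we have three estimates.

(i) For all $\theta$ and $\gamma$, Lemma 1 gives $C\le4H+2\le a^{-1/4}$.

(ii) If $a\le\gamma\le1$ and $|\theta|\le\sqrt\gamma$, then $F$ has $\pi_{\theta,\gamma}$-mass at least $ae^{-3}$. This proves the bound on $L_{\gamma_0}(\theta_0)$. It also gives

$$C\le\gamma^{-1}\int x^2\,\tilde\pi_{\theta,\gamma}(x)\,dx\le a+2e^{3-H}/a\le2a.$$

(iii) If $\gamma\le a^3$ and $|\theta|\le a/4$, then $(x-\theta)^2/\gamma\ge\gamma^{-1/3}/16$ on $F$, while $H\le\gamma^{-1/12}$. The Gaussian tail bound gives

$$e^H\int_F\Big(1+\frac{(x-\theta)^2}\gamma\Big)\pi_{\theta,\gamma}(x)\,dx\le\gamma.$$

Hence $C\le1+\gamma$ and $L_\gamma(\theta)\ge H-1$.

In case 1, symmetry gives $\theta_n=0$ for all $n$, and (iii) applies.

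In case 2, the update map is odd and has derivative $C(\cdot,\gamma_n)$. Thus

$$|\theta_{n+1}|\le|\theta_n|\sup_{|\theta|\le|\theta_n|}C(\theta,\gamma_n).$$

Let $n_1$ be the first index with $\gamma_{n_1}<a$. For small $a$ we have $n_1\ge\max(3,1/\eta)$ and $a^4<\gamma_{3n_1}<a^3$.

By (ii) and induction, $|\theta_n|\le(2a)^n\le\sqrt{\gamma_n}$ for $n\le n_1$. By (i), $|\theta_{3n_1}|\le(2\sqrt a)^{n_1}$. Finally, $\sum_{n\ge3n_1}\gamma_n\le2a^3/\eta\le n_1$. So (iii) and induction give

$$|\theta_n|\le(2e\sqrt a)^{n_1}\le a/4\qquad\text{for all }n\ge3n_1.$$

A last application of (iii) completes the proof. $\square$

### 5.5 Proof of Theorem 4

By Theorem 2, it suffices to show that the conclusion holds almost surely on the event $\{\sum\mathcal E_n<\infty\}$, for each fixed large $T$.

The sequences $(m_n)$ and $(C_n)$ are bounded by Lemma 1. Put $\varrho_n=\sqrt{24\gamma_n\log n}$. The complement of the ball $B(\theta_n,\varrho_n)$ has $\pi_{\theta_n,\gamma_n}$-mass $O(n^{-6})$. By the Cauchy–Schwarz inequality, we obtain the following localisation property.

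(∗) If $l'$ takes its values among the cell values of $l$, and equals $l$ almost everywhere on $B(\theta_n,\varrho_n)$, then replacing $l$ by $l'$ changes $m_n$ and $C_n$ by $O(n^{-3})$.

#### 5.5.1 The iterates converge

Let $W_n$ be the span of the normals of the hyperplanes within distance $\varrho_n$ of $\theta_n$. On $B(\theta_n,\varrho_n)$, the value of $l$ is determined almost everywhere by the position relative to these hyperplanes. In (∗) we may therefore take $l'$ invariant under translations by $W_n^\perp$. The corresponding mean lies in $W_n$. Consequently, for large $n$,

$$\theta_{n+1}-\theta_n=u_n+O(n^{-3}),\qquad u_n\in W_n,\quad\|u_n\|\le\varrho_n.$$

Fix a large $n$, beyond which $(\varrho_k)$ decreases. For $k\ge n$ put $y_k=\theta_n+\sum_{n\le j<k}u_j$. Then $\|y_k-\theta_k\|=O(n^{-2})\le\varrho_n$. Lemma 7 in the appendix applies to $(y_k)$ with $r=2\varrho_n$, and gives $\sup_{k\ge n}\|\theta_k-\theta_n\|=O(\varrho_n)$.

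So $\theta_n$ converges to some $\theta_\infty$, and $x_n=(\theta_n-\theta_\infty)/\sqrt{\gamma_n}$ satisfies

$$\|x_n\|^2=O(\log n).\tag{14}$$

#### 5.5.2 A lower bound on the Jacobian

Near $\theta_\infty$, the function $l$ agrees almost everywhere with a function $l'$ that is invariant under dilations centred at $\theta_\infty$. For $l'$, the quantity $L_{t^2\gamma}(\theta_\infty+t\sqrt\gamma\,x)$ does not depend on $t$. Differentiating at $t=1$ gives $\operatorname{tr}C+\|m\|^2+\langle m,x\rangle=d$. By (∗) and (14),

$$\operatorname{tr}C_n-d=-\|m_n\|^2-\langle m_n,x_n\rangle+O(n^{-2}).$$

Since $x_{n+1}=\sqrt{1+\eta_n}\,(x_n+h_nm_n)$, we also have

$$-2h_n\langle m_n,x_n\rangle\ge\|x_n\|^2-\|x_{n+1}\|^2+\frac{\eta_n}{1+\eta_n}\|x_{n+1}\|^2.$$

Insert these two relations in (10) and sum. The series $\sum\mathcal E_n$ converges, and so does $\sum h_n^2$ because $\iota-\kappa>1/2$. There is thus a finite random $c$ such that, for all $n$,

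$$2S_n\ge Q_n-\|x_n\|^2-c,\qquad Q_n:=1+\sum_{k<n}\frac{\eta_k}{1+\eta_k}\|x_{k+1}\|^2.\tag{15}$$

#### 5.5.3 The limit avoids the hyperplanes

Let $q_n$ equal $\rho$ within distance $\gamma_n^{1/4}$ of $\bigcup\mathcal H$, and zero elsewhere. Then $\int q_n=O(\gamma_n^{1/4})$. By (7), almost surely,

$$\sum_{n\ge1}n^{-1}e^{S_n}q_n(\theta_n)<\infty.$$

Suppose that this holds and that $\theta_\infty\in\bigcup\mathcal H$. By (14), $q_n(\theta_n)\to\rho(\theta_\infty)>0$. The set $J=\{n\ge1:2S_n>-c\}$ therefore satisfies $\sum_{n\in J}1/n<\infty$.

For $n\ge1$ outside $J$, (15) gives $\|x_n\|^2\ge Q_n$. By the definition of $Q_n$ this implies $Q_n\ge(1+\eta_{n-1})Q_{n-1}$, that is, $\gamma_nQ_n\ge\gamma_{n-1}Q_{n-1}$. For $n\in J$ we still have $\gamma_nQ_n\ge\gamma_{n-1}Q_{n-1}/(1+\eta_{n-1})$.

As $\sum_{n\in J}\eta_{n-1}<\infty$, it follows that $\inf_n\gamma_nQ_n>0$. But (14) gives $Q_n=O(\log^2n)$, so $\gamma_nQ_n\to0$. This contradiction shows that $\theta_\infty$ belongs to a cell. $\square$

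## Appendix A Paths driven by nearby hyperplanes

The following lemma is a variant of the perceptron cycling theorem (Block and Levin, 1970).

**Lemma 7.** *For each finite family $\mathcal H$ of affine hyperplanes there is a constant $c$ with the following property. Let $r>0$, and let $W(y)$ be the span of the normals of the hyperplanes within distance $r$ of $y$. If $y_{j+1}-y_j\in W(y_j)$ and $\|y_{j+1}-y_j\|\le r$ for all $j<n$, then $\{y_0,\dots,y_n\}$ has diameter at most $cr$.*

*Proof.* Let $W=\sum_{j<n}W(y_j)$. We prove by induction on $k$ that the diameter is at most $c_kr$ whenever $\dim W\le k$. We may take $c_0=0$.

Let $\dim W=k\ge1$, and let $j_0$ be the least index with $\sum_{j\le j_0}W(y_j)=W$. By induction, $\{y_0,\dots,y_{j_0}\}$ has diameter at most $c_{k-1}r$.

For $j_0\le j<n$, let $i\le j$ be the largest index with $W(y_i)+\dots+W(y_j)=W$. By induction, $\{y_{i+1},\dots,y_{j+1}\}$ has diameter at most $c_{k-1}r$. Hence $y_{j+1}$ is within distance $(c_{k-1}+2)r$ of $k$ hyperplanes whose normals form a basis of $W$.

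These hyperplanes have exactly one common point in $y_0+W$, and this affine space contains $y_{j+1}$. That point is within distance $c'r$ of $y_{j+1}$, where $c'$ depends only on $\mathcal H$ and $c_{k-1}$. There are at most $2^{|\mathcal H|}$ such points.

So $y_{j_0+1},\dots,y_n$ lie in a union of at most $2^{|\mathcal H|}$ balls of radius $c'r$, and move by steps of length at most $r$. Their diameter is at most $2^{|\mathcal H|}(2c'+1)r$. We may take $c_k=c_{k-1}+1+2^{|\mathcal H|}(2c'+1)$. $\square$

## References

Andrieu, C., Chopin, N., Fincato, E. and Gerber, M. (2024). Gradient-free optimization via integration. arXiv:2408.00888.

Andrieu, C., Chopin, N., Fincato, E. and Gerber, M. (2025). Convergence of a class of gradient-free optimisation schemes when the objective function is noisy, irregular, or both. arXiv:2512.03225.

Benton, J., De Bortoli, V., Doucet, A. and Deligiannidis, G. (2024). Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*.

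Block, H. D. and Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proc. Amer. Math. Soc.* 26.

Carreira-Perpiñán, M. Á. (2007). Gaussian mean-shift is an EM algorithm. *IEEE Trans. Pattern Anal. Mach. Intell.* 29.

Del Moral, P., Doucet, A. and Jasra, A. (2006). Sequential Monte Carlo samplers. *J. R. Stat. Soc. B* 68.

Ermoliev, Y. M., Norkin, V. I. and Wets, R. J.-B. (1995). The minimization of semicontinuous functions: mollifier subgradients. *SIAM J. Control Optim.* 33.

Fiedler, C. and Borghi, G. (2026). Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406.

Fornasier, M., Huang, H., Klemenc, J. and Malaspina, G. (2026). From consensus-based optimization to evolution strategies: proof of global convergence. arXiv:2602.11677.

Gal, E., Wu Fung, S. and Haber, E. (2026). Probabilistic Gaussian homotopy: a probability-space continuation framework for nonconvex optimization. arXiv:2603.13546.

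Karczewski, R., Heinonen, M. and Garg, V. (2025). Diffusion models as cartoonists: the curious case of high density regions. *ICLR*.

Li, G., Wei, Y., Chi, Y. and Chen, Y. (2024). A sharp convergence theory for the probability flow ODEs of diffusion models. arXiv:2408.02320.

Lindeberg, T. (1994). *Scale-Space Theory in Computer Vision*. Kluwer.

Miasojedow, B. and Zakrzewski, K. (2026). Stochastic mollified gradient descent: zeroth-order optimization of Borel measurable objectives. arXiv:2612.07387.

Mobahi, H. and Fisher III, J. W. (2015). A theoretical analysis of optimization by Gaussian continuation. *AAAI*.

Seifert, U. (2005). Entropy production along a stochastic trajectory and an integral fluctuation theorem. *Phys. Rev. Lett.* 95.

Shen, C., Brooks, M. J. and van den Hengel, A. (2007). Fast global kernel density mode seeking: applications to localization and tracking. *IEEE Trans. Image Process.* 16.

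Skreta, M. et al. (2025). Feynman–Kac correctors in diffusion: annealing, guidance, and product of experts. *ICML*.

Song, Y., Sohl-Dickstein, J., Kingma, D. P., Kumar, A., Ermon, S. and Poole, B. (2021). Score-based generative modeling through stochastic differential equations. *ICLR*.

Xu, C. (2025). Power homotopy for zeroth-order non-convex optimizations. arXiv:2511.13592.

Yi, Z., Pan, C., Shi, G. and Qu, G. (2026). Global convergence of sampling-based nonconvex optimization through diffusion-style smoothing. arXiv:2605.16520.
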